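# Wald inference on varying coefficients when the economic distance is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial HAC inference requires a distance that says which errors may be correlated. We ask how large a family of distances can be searched with one cross-section. In a varying coefficient spatial autoregression we select among $M$ candidates, each giving a unit at most $\ell$ neighbours, one of which captures the dependence. With sub-Gaussian innovations, a balanced series design and root-$n$ estimates of the constant coefficients, a Wald-type test of $p\to\infty$ restrictions behaves as if the error covariance were known when $p\ell\log(2M)=o(n)$. The condition is sharp: in a Gaussian step-function design we find the exact worst-case power envelope at the threshold. We then treat each finite family individually, in linear regression. A convex program gives the minimax error of variance estimation up to constants for errors obeying the Hanson–Wright inequality, and within a factor $\log n$ for Gaussian errors, however large the family.

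## 1 Introduction

This paper determines how much must be known about economic distance to conduct dependence-robust inference with a single cross-section. The spatial heteroskedasticity and autocorrelation consistent (SHAC) estimators of Conley (1999) and Kelejian and Prucha (2007) add up products of residuals over pairs of nearby units. Firms can be near in geography, technology, ownership or any combination of these, and theory rarely says which matters.

Kelejian and Prucha (2007) allow a fixed number $M$ of distances and treat two units as neighbours if they are close in any of them. Gupta, Qu, Srisuma and Zhang (2025) use this device in Wald tests on varying coefficients, where the number $p$ of restrictions grows subject to $p^3/n\to0$. Pooling is costly. If each distance gives a unit $\ell$ neighbours, the pooled neighbourhood can contain about $M\ell$ units, and a rich family of distances makes everyone a neighbour of everyone else.

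Other approaches use more data or give up precision. Bai, Choi and Liao (2024) and Hounyo (2026) learn the dependence from many periods, and DellaVigna, Imbens, Kim and Ritzwoller (2025) from many outcomes. Cao, Hansen, Kozbur and Villacorta (2021) and Lehner (2026) choose clusters or bandwidths for a given distance. Aronow, Crawford and Zubizarreta (2018) obtain conservative intervals by maximizing over dependency graphs. Leung (2022) dispenses with the graph at the price of a slower rate.

Our approach pools distances two at a time. Arrange the resulting SHAC estimates in a symmetric $M\times M$ table. Every entry in the row and column of the correct distance is nearly unbiased. The target can therefore be read off the table even when the correct distance cannot be identified. Pairwise comparisons of this kind are due, in other problems, to Cai and Low (2004), Goldenshluger and Lepski (2011) and Juditsky and Nemirovski (2020).

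We first show that the search has no first-order cost when $p\ell\log(2M)=o(n)$, so $M$ can be exponentially large. This requires sub-Gaussian innovations, a balanced design, one adequate candidate, and root-$n$ estimates of a fixed number of constant coefficients.

We next compute the cost at the threshold. In a Gaussian step-function design with $p\to\infty$ and $p\ell=o(n)$, let $p(\ell-1)\log M/n\to\gamma$. For the worst family of candidates, the best local power of a valid test falls from $\Phi(\kappa-z_\alpha)$ to exactly $\Phi\{(\kappa-\sqrt{2\gamma})_+-z_\alpha\}$.

Counting candidates ignores their overlap. Our main result, Theorem 4.1, covers every finite family in a linear regression with a fixed number of regressors. It expresses the minimax error for a linear functional of the covariance matrix as the best trade-off between bias and a Gaussian width. The expression is exact up to constants for errors obeying the Hanson–Wright inequality, and up to a factor $\log n$ for Gaussian errors. The general upper and lower bounds for unions of convex sets in Cai and Low (2004) and Juditsky and Nemirovski (2020) differ by a factor that grows with $\log M$, which here can be a power of $n$. Our factor does not depend on $M$.

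The Gaussian lower bound rests on Lemma A.2. It shows that a random nonnegative pattern of correlations which escapes all searches over quadratic statistics also escapes consistent detection by any statistic, once it is shrunk by $\log n$. Arias-Castro, Bubeck and Lugosi (2012) study detection for families of equicorrelated subsets. Our lemma is analogous to the theorem on fractional expectation thresholds of Frankston, Kahn, Narayanan and Park (2021).

Section 2 presents the test, Section 3 the power envelope and Section 4 the result for arbitrary families. Section 5 concludes. Proofs are in the appendices.

## 2 Spatial autoregression with many candidate distances

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. The $L^r$ norm of a random variable is $\|\cdot\|_r$. Positive constants $c,C$ do not depend on $n$ or $M$.

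Consider the model of Gupta et al. (2025),
$$
y=\sum_{j=1}^{d_\lambda}\lambda_jW_jy+X\beta+\mu+\epsilon,\qquad \mu_i=\tilde x_i'\delta(z_i),\quad i=1,\dots,n,
$$
and the hypothesis $H_0:\delta(\cdot)=0$. Let $\Psi$ be the $n\times p$ matrix of series regressors used to approximate $\mu$. Its rows are $\psi_i'$, normalized so that $\Psi'\Psi=I_p$. Put $\Sigma=\mathrm E\epsilon\epsilon'=(\sigma_{ij})$ and $\Xi=\Psi'\Sigma\Psi$.

A distance and a bandwidth determine a symmetric zero-one matrix with unit diagonal, indicating the pairs within that bandwidth. We call such a matrix a *candidate*. The researcher has candidates $K_1,\dots,K_M$, each with at most $\ell$ ones per row.

### 2.1 Test statistic

Given estimates $\hat\lambda,\hat\beta$, let $u=y-\sum_j\hat\lambda_jW_jy-X\hat\beta$ and $\hat\theta=\Psi'u$. For 2SLS with $\Psi$ among the regressors and instruments, $\hat\theta$ is the estimate of the series coefficients. Define
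$$
\hat\Xi_{mm'}=\sum_{i,j}\max(K_{ij,m},K_{ij,m'})\,u_iu_j\,\psi_i\psi_j',\qquad \|\Xi\|_\circ^2=\|\Xi\|_F^2+(\operatorname{tr}\Xi)^2 .
$$
We select the candidate whose estimate moves least when any other is added:
$$
\hat m\in\arg\min_m\max_{m'}\|\hat\Xi_{mm'}-\hat\Xi_{mm}\|_\circ,\qquad \hat\Xi=\hat\Xi_{\hat m\hat m}.
$$
The statistic is
$$
\mathbb W=\frac{|\hat\theta|^2-\operatorname{tr}\hat\Xi}{\sqrt2\,\|\hat\Xi\|_F},\tag{2.1}
$$
where a positive number divided by zero is $+\infty$. We centre and scale the quadratic form instead of inverting $\hat\Xi$, which need not be positive definite.

### 2.2 Asymptotic properties

**Assumption 2.1.** $\Psi$ is non-stochastic and $\max_i|\psi_i|^2\le Cp/n$.

**Assumption 2.2.** The dimensions $d_\lambda$ and $d_\beta$ are fixed, and $|\beta|\le C$. The vector $\mu$ and the columns of $X$ are non-stochastic, with norm at most $C\sqrt n$. The $W_j$ are non-stochastic, and they and $(I-\sum_j\lambda_jW_j)^{-1}$ have spectral norm at most $C$. The errors of $\hat\lambda$ and $\hat\beta$ are $O_p(n^{-1/2})$.

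**Assumption 2.3.** $\epsilon=Bv$, where the $v_j$ are i.i.d. with a fixed sub-Gaussian law of mean zero and variance one. The non-stochastic matrix $B$ has bounded absolute row and column sums, and $\Sigma\succeq cI$.

**Assumption 2.4.** The candidates are non-stochastic, and for some unknown $m_0$,
$$
\max_i\sum_j(1-K_{ij,m_0})|\sigma_{ij}|=o(p^{-1/2}).
$$

Suppose one distance obeys the Kelejian–Prucha condition $\sum_j|\sigma_{ij}|d_{ij}^\chi\le C$. Then Assumption 2.4 holds if its bandwidth $b$ satisfies $\sqrt p\,b^{-\chi}\to0$, even when the distance is measured with bounded error. The other candidates may be unrelated to $\Sigma$.

**Theorem 2.1.** Let Assumptions 2.1–2.4 hold, and let
$$
p\,\ell\log(2M)/n\to0.\tag{2.2}
$$

(i) $\|\hat\Xi-\Xi\|_\circ=o_p(\sqrt p+|\mu|^2)$.

(ii) If $p\to\infty$ and $|\mu|^2=O(\sqrt p)$, then replacing $\hat\Xi$ by $\Xi$ changes $\mathbb W$ by $o_p(1)$, and
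$$
\mathbb W-\frac{|\Psi'\mu|^2}{\sqrt2\|\Xi\|_F}\overset d\to N(0,1).
$$
In particular $\mathbb W\overset d\to N(0,1)$ under $H_0$.

(iii) If $p\to\infty$, $|\Psi'\mu|^2/\sqrt p\to\infty$ and $|\mu|=O(|\Psi'\mu|)$, then $\mathbb W\overset p\to\infty$.

A continuum of distances produces only finitely many candidates. For example, consider all Mahalanobis distances in any $k$ of $D$ observed characteristics, with any bandwidth giving at most $\ell$ neighbours. For given characteristics, the candidate is determined by the signs of $\binom n2$ affine functions of $k(k+1)/2$ parameters. Hence $\log M\le k\log D+Ck^2\log n$. Whenever this is $o(n/(p\ell))$, both the characteristics and their weights can be chosen from the data used for the test.

## 3 Power at the threshold

Let $y=\mu+\epsilon$, and divide the units into $p$ cells of size $h=n/p$. The columns of $\Psi$ are the normalized cell indicators, so the varying coefficient is a step function.

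Under the null, $y\sim N(0,\Sigma)$, where $\Sigma$ vanishes outside some candidate and $\Sigma-I$ has absolute row sums at most $1/2$. Under the alternative, $y\sim N(\Psi\theta,I)$ with $|\theta|^2=\kappa\sqrt{2p}$ for a fixed $\kappa>0$. Let $\mathrm{Pow}_n$ be the supremum, over tests of level $\alpha\in(0,1/2)$, of the minimum power on this sphere. Put $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 3.1 Test statistic

Let $\mathbb W_m$ be (2.1) computed with $u=y$ and with $\hat\Xi_{mm}$ in place of $\hat\Xi$. We reject for large $\min_m\mathbb W_m$. This is an intersection-union test in the sense of Berger (1982).

### 3.2 Asymptotic properties

**Theorem 3.1.** Let $\ell\ge2$ divide $h$, and let
$$
p\to\infty,\qquad \frac{p\ell}{n}\to0,\qquad \frac{p(\ell-1)\log M}{n}\to\gamma\in[0,\infty].
$$

(i) For every sequence of candidate families,
$$
\liminf\mathrm{Pow}_n\ge\Phi\{(\kappa-\sqrt{2\gamma})_+-z_\alpha\}.
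$$

(ii) Draw the $M$ candidates independently, each by splitting every cell uniformly at random into clusters of size $\ell$. Then $\mathrm{Pow}_n$ converges in probability to the bound in (i).

Theorem 2.1 gives power $\Phi(\kappa-z_\alpha)$ when $\gamma=0$. By (ii), no valid test attains this for all families when $\gamma>0$. For the families in (ii), alternatives with $\kappa\le\sqrt{2\gamma}$ cannot be detected at all.

## 4 Arbitrary families of distances

Now let $y=X\beta+\epsilon$, where $X$ is non-stochastic with $d_\beta\ge0$ columns. We estimate $\langle\Gamma,\Sigma\rangle$ for a given symmetric matrix $\Gamma$. With $\Gamma=aa'$ this is the variance of a linear estimator $a'y$. With $\Gamma=\Psi\Psi'$ it is the centring of (2.1).

Distance $m$ enters through symmetric weights $w_{ij,m}\in[1,\infty]$ with $w_{ii,m}=1$. Define
$$
\mathcal B_m=\Big\{\Delta=\Delta':\ \max_i\sum_jw_{ij,m}|\Delta_{ij}|\le1\Big\},
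$$
where an infinite weight forces the entry to be zero. The choice $w_{ij,m}=(1+d_{ij,m})^\chi$ gives the Kelejian–Prucha condition. Weights in $\{1,\infty\}$ give clusters and networks.

**Definition 1.** A random symmetric matrix $N$ has *Property H* with constant $C_H$ if
$$
\|\langle A,N\rangle\|_r\le C_H\big(\sqrt r\,\|A\|_F+r\|A\|\big)\quad\text{for all matrices $A$ and all } r\ge2 .
$$

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) says that $\epsilon\epsilon'-\Sigma$ has Property H under Assumption 2.3. The constant depends only on $\|B\|$ and the sub-Gaussian norm of $v_j$.

Let $\mathcal P_H$ be the class of mean-zero error laws such that $\Sigma\in2\mathcal B_m$ for some $m$ and $\epsilon\epsilon'-\Sigma$ has Property H with constant $C_H$. Let $\mathcal P_G$ be the class of mean-zero Gaussian laws with $\Sigma\in2\mathcal B_m$ for some $m$. We take $C_H$ above a sufficiently large absolute constant, so that $\mathcal P_G\subset\mathcal P_H$. The minimax error is
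$$
\mathcal R(\mathcal P)=\inf_{\hat T}\ \sup_{\beta,\ \mathcal P}\ \big\|\hat T(y)-\langle\Gamma,\Sigma\rangle\big\|_2 .
$$

### 4.1 Estimator

Write $b(A,\mathcal B)=\sup_{\Delta\in\mathcal B}\langle\Gamma-A,\Delta\rangle$ for the maximal bias of the quadratic form with matrix $A$. Choose symmetric matrices $A_{mm'}=A_{m'm}$ to minimize the convex function
$$
\max_{m,m'}b(A_{mm'},\mathcal B_m\cup\mathcal B_{m'})+\sup_N\Big\|\max_{m,m'}|\langle A_{mm'},N\rangle|\Big\|_2,\tag{4.1}
$$
where $N$ ranges over random matrices having Property H with constant one. The minimum is attained, since the second term is a norm, and it does not involve $y$. With OLS residuals $\hat\epsilon$, set
$$
\hat T=\min_m\max_{m'}\ \hat\epsilon'A_{mm'}\hat\epsilon .\tag{4.2}
$$

### 4.2 Minimax properties

Let $Z$ be a standard Gaussian element of the space of symmetric matrices, so that $\langle A,Z\rangle\sim N(0,\|A\|_F^2)$ for symmetric $A$. Define the complexity of the family by
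$$
\mathfrak w=\inf_{A_1,\dots,A_M}\Big\{\max_mb(A_m,\mathcal B_m)+\mathrm E\max_m|\langle A_m,Z\rangle|\Big\},\tag{4.3}
$$
where the $A_m$ are symmetric.

**Theorem 4.1.** There are an absolute constant $c>0$ and a constant $C$, depending only on $C_H$ and $d_\beta$, such that the following hold for all $n\ge2$, $M$, $X$, $\Gamma$ and weights.

(i) The estimator (4.2) has root mean squared error at most $C\mathfrak w$ throughout $\mathcal P_H$.

(ii) $\mathcal R(\mathcal P_H)\ge c\,\mathfrak w$.

(iii) $\mathcal R(\mathcal P_G)\ge c\,\mathfrak w/\log n$.

Thus estimation with uniformly vanishing mean squared error over $\mathcal P_H$ is possible if and only if $\mathfrak w\to0$. The proof of (ii) uses errors that are uncorrelated but dependent. Part (iii) shows that excluding such laws gains at most a logarithm. It determines all polynomial rates under Gaussianity, though it does not decide bare consistency there.

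For illustration take $\Gamma=\mathbf 1\mathbf 1'/n$, which corresponds to the variance of $\sqrt n\,\bar y$.

- Suppose $w_{ij,m}=(1+d_{ij,m})^\chi$, balls of radius $t\ge1$ contain at most $Ct^d$ units, and $\log(2M)\le n$. Truncating $\Gamma$ at distance $t$ gives $\mathfrak w\le t^{-\chi}+C\{t^d\log(2M)/n\}^{1/2}$. Hence $\mathfrak w\le C\{\log(2M)/n\}^{\chi/(2\chi+d)}$.
- Suppose the family consists of all clusterings that refine known regions of size $L$. A single matrix serves every candidate, so $\mathfrak w\le(L/n)^{1/2}$, although $\log M$ is at least of order $n$ when $L\ge2$.

## 5 Conclusion

Under our assumptions, the distance in a SHAC estimator can be chosen from an exponentially large family using the sample at hand. The product $p\ell\log M$ governs the worst-case cost, and (4.3) governs variance estimation for each particular family.

Our tail condition is stronger than the moment conditions of Gupta et al. (2025), and we keep the number of constant coefficients fixed. The search involves $M^2$ estimates, and we make no claim of computational efficiency for very large families.

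## References

Arias-Castro, E., S. Bubeck and G. Lugosi (2012). Detection of correlations. *Annals of Statistics* 40.

Aronow, P. M., F. W. Crawford and J. R. Zubizarreta (2018). Confidence intervals for linear unbiased estimators under constrained dependence. *Electronic Journal of Statistics* 12.

Bai, J., S. H. Choi and Y. Liao (2024). Standard errors for panel data models with unknown clusters. *Journal of Econometrics* 240.

Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. *Technometrics* 24.

Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T. and M. G. Low (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics* 32.

Cao, J., C. Hansen, D. Kozbur and L. Villacorta (2021). Inference for dependent data with learned clusters. arXiv:2107.14677.

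Conley, T. G. (1999). GMM estimation with cross sectional dependence. *Journal of Econometrics* 92.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields* 75.

DellaVigna, S., G. Imbens, W. Kim and D. Ritzwoller (2025). Using multiple outcomes to adjust standard errors for spatial correlation. arXiv:2504.13295.

Frankston, K., J. Kahn, B. Narayanan and J. Park (2021). Thresholds versus fractional expectation-thresholds. *Annals of Mathematics* 194.

Goldenshluger, A. and O. Lepski (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Annals of Statistics* 39.

Gupta, A., X. Qu, S. Srisuma and J. Zhang (2025). Wald inference on varying coefficients. arXiv:2502.03084.

Hounyo, U. (2026). Adaptive econometric inference under unknown dependence: contrast-local validity. arXiv:2606.22555.

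Juditsky, A. and A. Nemirovski (2020). Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Information and Inference* 9.

Kelejian, H. H. and I. R. Prucha (2007). HAC estimation in a spatial framework. *Journal of Econometrics* 140.

Lehner, A. (2026). Bandwidth selection for spatial HAC standard errors. arXiv:2603.03997.

Leung, M. P. (2022). Dependence-robust inference using resampled statistics. *Journal of Applied Econometrics* 37.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

Radhakrishnan, J. (1997). An entropy proof of Bregman's theorem. *Journal of Combinatorial Theory A* 77.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18.

Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Mathematica* 159.

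Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory* 21.

## Appendix A. General lemmas

**Lemma A.1.** Let $a_{ij}$ be vectors in a Euclidean space, and let $g$ be standard normal in that space. Write $A(x)$ for the matrix with entries $x'a_{ij}$, and put
$$
F^2=\sum_{i,j}|a_{ij}|^2,\qquad F_*=\sup_{|x|=1}\|A(x)\|_F,\qquad s_*=\sup_{|x|=1}\|A(x)\|.
$$
If $N$ has Property H with constant one, then for $r\ge2$,
$$
\Big\|\,\Big|\sum_{i,j}a_{ij}N_{ij}\Big|\,\Big\|_r\le C\big\{F+\sqrt r\,(F_*+\mathrm E\|A(g)\|)+rs_*\big\}\le 3C(\sqrt r\,F+rs_*).
$$

*Proof.* For fixed $x$, $\|g'x\|_r\ge c\sqrt r\,|x|$. Take $g$ independent of $N$ and apply Property H given $g$. The left side is then at most
$$
Cr^{-1/2}\|\langle A(g),N\rangle\|_r\le C\big\|\,\|A(g)\|_F\big\|_r+C\sqrt r\,\big\|\,\|A(g)\|\,\big\|_r .
$$
By Gaussian concentration, the last two $L^r$ norms are at most $F+C\sqrt rF_*$ and $\mathrm E\|A(g)\|+C\sqrt r s_*$. Finally, $F_*\le F$ and $\mathrm E\|A(g)\|\le F$. ∎

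**Lemma A.2.** Let $n\ge2$. Let $\Delta$ be a random symmetric $n\times n$ matrix with finitely many values and nonnegative entries. Suppose that $\|\Delta\|\le1$ and
$$
\|\langle A,\Delta\rangle\|_r\le\sqrt r\,\|A\|_F\quad\text{for all $A$ and all } r\ge2.\tag{A.1}
$$
Let $\tilde\Delta$ be an independent copy. There is an absolute constant $c>0$ such that
$$
\mathrm E\det(I-z\Delta\tilde\Delta)^{-1}\le2\qquad\text{for }0\le z\le c/\log^2n.
$$

*Proof.* We combine a sequential entropy bound for matchings, in the spirit of Radhakrishnan (1997), with the telescoping of mutual information used by Montanari (2008).

For $\mathbf i,\mathbf j\in\{1,\dots,n\}^k$, define
$$
T(\mathbf i,\mathbf j)=\mathrm E\prod_{a=1}^k\Delta_{i_aj_a},\qquad U(\mathbf i,\mathbf j)=\sum_{\sigma}T(\mathbf i,\mathbf j\circ\sigma),\qquad \Lambda_k=\sum_{\mathbf i,\mathbf j}TU,
$$
where $\sigma$ runs over permutations of $\{1,\dots,k\}$. The exponential formula gives
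$$
\det(I-zG)^{-1}=\sum_{k\ge0}\frac{z^k}{k!}\sum_\sigma\sum_{\mathbf i}\prod_aG_{i_ai_{\sigma(a)}} .
$$
With $G=\Delta\tilde\Delta$ all terms are nonnegative, and the expectation is $\sum_kz^k\Lambda_k/k!$. It therefore suffices to prove
$$
\Lambda_k\le(Ck\log^2n)^k,\qquad k\ge1.\tag{A.2}
$$
We may assume $\Lambda_k\ge k!$.

Give $(\mathbf i,\mathbf j)$ the law $Q=TU/\Lambda_k$, with expectation $\mathrm E_Q$. The pairs $e_a=(i_a,j_a)$ are exchangeable under $Q$. Given $e_1,\dots,e_{a-1}$, let $Q_a$ be the conditional law of $e_a$, with marginals $Q_a(i,\cdot)$ and $Q_a(\cdot,j)$. Also let
$$
T_a=\frac{\mathrm E[\Delta\prod_{b<a}\Delta_{e_b}]}{\mathrm E\prod_{b<a}\Delta_{e_b}} .
$$
Then $Q=\prod_aQ_a(e_a)$, $T=\prod_aT_a(e_a)$ and $\|T_a\|\le1$.

*Step 1: the size of $T_a$.* The entries of $\Delta$ lie in $[0,1]$. So $\rho=\prod_{b<a}\Delta_{e_b}$ lies in $[0,1]$ and has mean at least $T$. Hölder's inequality and (A.1) give
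$$
\langle A,T_a\rangle\le\sqrt r\,\|A\|_F(\mathrm E\rho)^{-1/r}\le\sqrt r\,\|A\|_FT^{-1/r}.
$$
Taking $r=2+\log(1/T)$ yields $\|T_a\|_F^2\le \mathrm e^2\{2+\log(1/T)\}$.

Since $U\le k!\le\Lambda_k$, we have $Q\le T$. Thus $\mathrm E_Q\log(1/T)$ is at most the entropy of $Q$, which is at most $2k\log n$. Hence
$$
\mathrm E_Q\|T_a\|_F^2\le t:=\mathrm e^2(2+2k\log n).\tag{A.3}
$$

*Step 2: removing the sum over permutations.* Put
$$
\omega_a(i,j)=\min\Big\{t,\frac{Q_a(i,j)}{Q_a(i,\cdot)Q_a(\cdot,j)}\Big\},\qquad
f(\mathbf i,\mathbf j)=\prod_{a=1}^k\frac{\omega_a(i_a,j_a)}{\sum_{b\ge a}\omega_a(i_a,j_b)} .
$$
Here $0/0=0$, and $\omega_a=0$ after histories of probability zero. Note that $f>0$ on the support of $Q$.

The number $f(\mathbf i,\mathbf j\circ\sigma)$ is the probability of drawing $\sigma$ by weighted sampling without replacement, where sampling aborts if all remaining weights vanish. So $\sum_\sigma f(\mathbf i,\mathbf j\circ\sigma)\le1$. The function $U$ is invariant under permutations of $\mathbf j$, and $\sum U^2=k!\Lambda_k$. Therefore
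$$
\mathrm E_Q\frac{fU}{T}\le\frac1{\Lambda_k}\sum_{\mathbf i,\mathbf j} fU^2\le\frac{1}{k!\Lambda_k}\sum_{\mathbf i,\mathbf j} U^2=1 .
$$
On the support of $Q$, $\Lambda_k=\{T^2/(Qf)\}\{fU/T\}$. Taking logarithms and using Jensen's inequality,
$$
\log\Lambda_k\le\sum_{a}\mathrm E_Q\log\frac{T_a(e_a)^2}{Q_a(e_a)\omega_a(e_a)}+\sum_a\mathrm E_Q\log\sum_{b\ge a}\omega_a(i_a,j_b).\tag{A.4}
$$

*Step 3: the first sum.* Given the history, the mean of $T_a(e_a)\{Q_a(e_a)\omega_a(e_a)\}^{-1/2}$ is at most
$$
\sum_{i,j}T_a(i,j)\Big\{\sqrt{Q_a(i,j)/t}+\sqrt{Q_a(i,\cdot)Q_a(\cdot,j)}\Big\}\le\frac{\|T_a\|_F}{\sqrt t}+\|T_a\| .
$$
By (A.3), its unconditional mean is at most 2. Each term in the first sum of (A.4) is thus at most $\log4$.

*Step 4: the second sum.* For $a<k$, let $I_a$ be the mutual information between $e_a$ and $e_{a+1}$ given $e_1,\dots,e_{a-1}$. Put $I_k=0$. Writing $H$ for Shannon entropy, exchangeability gives
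$$
I_a=H(e_a\mid e_1,\dots,e_{a-1})-H(e_{a+1}\mid e_1,\dots,e_a),\qquad a<k.
$$
Hence $\sum_aI_a\le2\log n$.

If $e_a$ and $e_{a+1}$ were conditionally independent, $\omega_a(i_a,j_{a+1})$ would have mean at most one. Apply the variational inequality for relative entropy to $\omega_a/t\in[0,1]$, and use $\mathrm e^x\le1+2x$ on $[0,1]$. This gives
$$
\mathrm E_Q\,\omega_a(i_a,j_{a+1})\le tI_a+2 .
$$
By exchangeability and Jensen's inequality, the $a$th term of the second sum is at most $\log(t+2k+ktI_a)$. Concavity of the logarithm now yields
$$
\Lambda_k\le\{4(t+2k+2t\log n)\}^k,
$$
which proves (A.2). ∎

**Lemma A.3.** Split $h$ units uniformly at random into clusters of size $\ell\ge2$. Let $D_{ij}=1/(\ell-1)$ if $i\ne j$ share a cluster, and $D_{ij}=0$ otherwise. Let $\tilde D$ be an independent copy. As $z\downarrow0$, uniformly in $h$ and $\ell$,
$$
\mathrm E\det(I-zD\tilde D)^{-1/2}=1+\frac{zh}{2(h-1)}+O(z^2).
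$$

*Proof.* Put $c_j=\operatorname{tr}(D\tilde D)^j$ and write $\det(I-zD\tilde D)^{-1/2}=\sum_kq_kz^k$. Then $q_0=1$,
$$
kq_k=\tfrac12\sum_{j=1}^kc_jq_{k-j},
$$
and $\mathrm Eq_1=h/\{2(h-1)\}$. We show that $\mathrm Eq_k\le4^k$.

Label the clusters at random, and condition on both labels of every unit in a set $V$ of size $v$. We claim that the conditional mean of $c_j$ is at most $2jv+4j^2$. If $v+2j>h/2$, this follows from $c_j\le h$.

Otherwise, view $c_j$ as the total weight of closed walks of length $2j$ that alternate between the two stochastic matrices. Walks meeting $V$ contribute at most $2jv$.

Classify the other walks by their first repetition $i_b=i_a$, where $a\le b-2$. There are at most $2j^2$ choices of $(a,b)$. In the partition used at step $b$, the label of $i_{b-1}$ enters no earlier step. Given the labels of $V$ and of $i_0,\dots,i_{b-2}$ in that partition, it matches the label of $i_a$ with probability at most $(\ell-1)/(h-v-2j)$. So step $b$ has conditional mean weight at most $2/h$. The earlier steps have total weight at most $h$, and the later steps at most one. These walks contribute at most $4j^2$, proving the claim.

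The coefficient $q_{k-j}$ is a sum of nonnegative terms, each depending on the labels of at most $2(k-j)$ units. The claim gives $\mathrm Ec_jq_{k-j}\le4jk\,\mathrm Eq_{k-j}$. Hence $\mathrm Eq_k\le2\sum_jj\,\mathrm Eq_{k-j}$. Induction completes the proof, since $2\sum_jj4^{-j}<1$. ∎

We also use a standard Gaussian integral. Let $L_1,L_2$ be the likelihood ratios of $N(0,I+D_1)$ and $N(0,I+D_2)$ to $N(0,I)$, where $\|D_1\|,\|D_2\|<1$. With $\mathrm E_0$ denoting expectation under $N(0,I)$,
$$
\mathrm E_0L_1L_2=\det(I-D_1D_2)^{-1/2}=\exp\sum_{j\ge1}\frac{\operatorname{tr}(D_1D_2)^j}{2j}.\tag{A.5}
$$

## Appendix B. Proofs of theorems

### Proof of Theorem 2.1

(i) Let $e_n=\max_m\|\hat\Xi_{m_0m}-\Xi\|_\circ$. The selection criterion at $m_0$ is at most $2e_n$. Hence $\|\hat\Xi-\hat\Xi_{\hat mm_0}\|_\circ\le2e_n$, and so $\|\hat\Xi-\Xi\|_\circ\le3e_n$.

Put $\eta=p\ell/n$ and $r=2+\log M$, so that $\eta r\to0$. For fixed $m$ define
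$$
a_{ij}=\max(K_{ij,m_0},K_{ij,m})\,(\psi_i\psi_j',\ \psi_i'\psi_j)\in\mathbb R^{p^2+1}.
$$
Then $|a_{ij}|\le Cp/n$, with at most $2\ell$ nonzero terms in each row and column. In Lemma A.1, therefore, $F\le C\sqrt{p\eta}$ and $s_*\le C\eta$. By Assumptions 2.1 and 2.4, uniformly in $m$,
$$
\|\hat\Xi_{m_0m}-\Xi\|_\circ\le\Big|\sum_{i,j}a_{ij}(u_iu_j-\sigma_{ij})\Big|+o(\sqrt p).
$$

By Assumption 2.2, $u=\mu+\epsilon+\zeta$, where $\zeta=\sum_k\hat t_k\zeta_k$ has a fixed number of terms and $\hat t_k=O_p(1)$. Here $\zeta_k=n^{-1/2}(f_k+G_k\epsilon)$, with non-stochastic $|f_k|\le C\sqrt n$ and $\|G_k\|\le C$. In particular $|\zeta|=O_p(1)$.

The symmetric parts of $\zeta_k\epsilon'$ and $\zeta_k\zeta_l'$ have means of bounded Frobenius norm. Their fluctuations are controlled by the Hanson–Wright inequality and the sub-Gaussian bound for linear forms. So they have Property H with bounded constants, as does $\epsilon\epsilon'-\Sigma$.

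Apply Lemma A.1 to each of these matrices. Taking the maximum over $m$ multiplies the $L^r$ bound by at most $M^{1/r}\le \mathrm e$. The terms not involving $\mu$ are thus $O_p(\sqrt{p\eta r}+\eta r)=o_p(\sqrt p)$.

For the remaining terms, use $|\sum a_{ij}x_i\tilde x_j|\le C\eta|x||\tilde x|$, valid for all vectors $x,\tilde x$. Also $\sum a_{ij}\mu_i\epsilon_j=Gv$ for a matrix with $\|G\|_F\le C\eta|\mu|$, and Minkowski's inequality gives $\|\,|Gv|\,\|_r\le C\sqrt r\|G\|_F$. Uniformly in $m$, the terms involving $\mu$ are therefore
$$
O_p(\eta|\mu|^2+\eta\sqrt r\,|\mu|).\tag{B.1}
$$
This proves (i).

(ii) and (iii). Let $P=\Psi\Psi'$. We have $\mu'P\epsilon=O_p(|\mu|)$ and $\zeta'P\epsilon=O_p(1+p/\sqrt n)$. Hence
$$
|\hat\theta|^2=v'Av+|\Psi'\mu|^2+O_p(|\mu|)+o_p(\sqrt p),\qquad A=B'PB .
$$
Here $\operatorname{tr}A=\operatorname{tr}\Xi$, $\|A\|\le C$ and $\|A\|_F=\|\Xi\|_F\asymp\sqrt p$. Moreover $A_{jj}=|\sum_iB_{ij}\psi_i|^2\le Cp/n$, so the diagonal part of $v'Av$ has variance $o(p)$.

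For symmetric matrices $A_0$ with zero diagonal and $\|A_0\|/\|A_0\|_F\to0$, the theorem of de Jong (1987) gives $v'A_0v/(\sqrt2\|A_0\|_F)\overset d\to N(0,1)$. Applied to the off-diagonal part of $A$, it yields
$$
(v'Av-\operatorname{tr}\Xi)/(\sqrt2\|\Xi\|_F)\overset d\to N(0,1).
$$
Together with (i), this proves (ii). In case (iii), the numerator of $\mathbb W$ is $|\Psi'\mu|^2\{1+o_p(1)\}$ and the denominator is $o_p(|\Psi'\mu|^2)$. ∎

### Proof of Theorem 3.1

(i) If $\kappa\le\sqrt{2\gamma}$, reject with probability $\alpha$. Otherwise fix $\alpha'<\alpha$ and reject when $\min_m\mathbb W_m>z_{\alpha'}$.

Under the null, $B=\Sigma^{1/2}$ has bounded absolute row and column sums, by the binomial series. Apply Theorem 2.1(ii), with the true candidate alone, along an arbitrary sequence of null laws. It shows that the level is eventually below $\alpha$.

Under the alternative, let $\eta=\ell/h$ and $r=2+\log M=O(1/\eta)$. Apply Lemma A.1 with $a_{ij}=K_{ij,m}\psi_i\psi_j'$. The entries of $A(x)$ are $K_{ij,m}x_{ab}/h$, where $a$ and $b$ are the cells of $i$ and $j$. Hence
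$$
F^2\le p\eta,\qquad F_*^2\le\eta,\qquad s_*\le\eta,\qquad \mathrm E\|A(g)\|\le C\eta\sqrt{\log p}.
$$
With (B.1), this gives $\max_m\|\hat\Xi_{mm}-I_p\|_F=o_p(\sqrt p)$.

Again by (B.1), uniformly in $m$,
$$
\operatorname{tr}\hat\Xi_{mm}=p+\epsilon'A_m\epsilon+o_p(\sqrt p),
$$
where $A_m$ has zero diagonal, $\|A_m\|_F^2\le p(\ell-1)/h$ and $\|A_m\|\le\eta$. For such matrices,
$$
\Pr\big(\epsilon'A_m\epsilon>2\|A_m\|_F\sqrt t+2\|A_m\|t\big)\le \mathrm e^{-t}
$$
(Boucheron, Lugosi and Massart, 2013, Example 2.12). Taking $t=\log M+\eta^{-1/2}$ gives $\max_m\epsilon'A_m\epsilon\le2\sqrt{p\gamma}+o_p(\sqrt p)$.

The statistic $S=(|\Psi'y|^2-p)/\sqrt{2p}$ tends to $N(\kappa,1)$. So the limiting power is at least $\Phi(\kappa-\sqrt{2\gamma}-z_{\alpha'})$, uniformly on the sphere. Let $\alpha'\uparrow\alpha$.

(ii) Fix $0<\vartheta<\min(\kappa,\sqrt{2\gamma})$, or $\vartheta=0$ if $\gamma=0$, and put $\rho=\vartheta\sqrt{2/p}$. Associate with a random clustering the block diagonal matrix $D$ that has one block from Lemma A.3 per cell. Let $L_D$ be the likelihood ratio of $N(0,I+\rho D)$ to $N(0,I)$. Let $\bar L$ be its average over all clusterings, and $\hat L$ its average over the $M$ candidates. For large $n$, $\hat L$ corresponds to a mixture of null laws.

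*Step 1: $\hat L$ is close to $\bar L$.* This is trivial if $\vartheta=0$. Otherwise we use the soft covering argument of Wyner (1975). Since $\operatorname{tr}D=0$, $\|D\|\le1$ and $\|D\|_F^2=n/(\ell-1)$, under $N(0,I+\rho D)$ the variable $\log L_D$ has mean $k_n\{1+o(1)\}$ and variance $2k_n$, where
$$
k_n=\frac{\vartheta^2h}{2(\ell-1)}\to\infty,\qquad \limsup\frac{k_n}{\log M}<1 .
$$
Truncate $L_D$ at $\tau_n=\exp\{(1+\varepsilon)k_n\}$ for small $\varepsilon>0$, and bound the variance of the average of the truncated terms. This gives
$$
\mathrm E\,\mathrm E_0|\hat L-\bar L|\le\sqrt{\tau_n/M}+2\,\mathrm E\,\mathrm E_0[L_D1\{L_D>\tau_n\}]\to0 .
$$

*Step 2: the limit experiment.* By (A.5), Lemma A.3 and independence across cells, $\mathrm E_0\bar L^2\to \mathrm e^{\vartheta^2}$. Since $D\Psi=\Psi$, we have $S\overset d\to N(\vartheta,1)$ under $\bar L$.

Let $L^*$ be the likelihood ratio of the uniform mixture over the alternative sphere. For independent uniform points $\theta,\tilde\theta$ on it,
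$$
\mathrm E_0L^{*2}=\mathrm E\exp(\theta'\tilde\theta)\le\exp\{|\theta|^4/(2p)\}=\mathrm e^{\kappa^2}.
$$
Also $S\overset d\to N(\kappa,1)$ under $L^*$.

Let $\xi\sim N(0,1)$ and $l_t=\exp(t\xi-t^2/2)$. For bounded continuous $f$, expanding the square gives
$$
\limsup\mathrm E_0\{\bar L-f(S)\}^2\le\mathrm E\{l_\vartheta-f(\xi)\}^2 .
$$
The same holds for $L^*$ and $l_\kappa$. The right sides can be made arbitrarily small, so for every $\nu\ge0$,
$$
\mathrm E_0(L^*-\nu\bar L)_+\to\mathrm E(l_\kappa-\nu l_\vartheta)_+ .
$$

*Step 3: conclusion.* Every level-$\alpha$ test has minimum power at most $\nu\alpha+\mathrm E_0(L^*-\nu\hat L)_+$. By Steps 1 and 2 and the Neyman–Pearson lemma, the best choice of $\nu$ gives $\mathrm{Pow}_n\le\Phi(\kappa-\vartheta-z_\alpha)+o_p(1)$. Let $\vartheta$ increase to $\min(\kappa,\sqrt{2\gamma})$ and combine with (i). ∎

### Proof of Theorem 4.1

*Step 1: three equivalent complexities.* Let $s_{ij}\in\{-1,1\}$ be the sign of $\Gamma_{ij}$, with $s_{ij}=1$ when $\Gamma_{ij}=0$. Define
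$$
\mathcal B_m^+=\{\Delta\in\mathcal B_m:s_{ij}\Delta_{ij}\ge0\text{ for all }i,j\},\qquad
\mathcal B_{mm'}=\operatorname{conv}(\mathcal B_m\cup\mathcal B_{m'}).
$$
Let $\mathfrak w_+$ and $\mathfrak w_2$ be (4.3) for these two families, the second indexed by unordered pairs. We claim that
$$
\mathfrak w\le\mathfrak w_2\le4\mathfrak w_+\le4\mathfrak w.\tag{B.2}
$$
Only the middle inequality needs proof.

Given $A_1,\dots,A_M$, add $A_0=0$. Project each entry of each $A_m$ onto the interval with endpoints $0$ and $\Gamma_{ij}$. Form $A_{mm'}$ by taking, entry by entry, whichever of the two projections is closer to $\Gamma_{ij}$. Then
$$
|\Gamma_{ij}-(A_{mm'})_{ij}|\le\{s_{ij}(\Gamma-A_m)_{ij}\}_+ .
$$
The set $\mathcal B_m$ is closed under symmetric changes of sign and deletions of entries. Hence $b(A_{mm'},\mathcal B_m)\le b(A_m,\mathcal B_m^+)$, and likewise for $m'$. Furthermore,
$$
\|A_{mm'}-A_{ll'}\|_F^2\le\|A_m-A_l\|_F^2+\|A_{m'}-A_{l'}\|_F^2 .
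$$
The Sudakov–Fernique inequality now gives
$$
\mathrm E\max_{m,m'\ge0}\langle A_{mm'},Z\rangle\le2\,\mathrm E\max_m|\langle A_m,Z\rangle|.
$$
Since $A_{00}=0$, inserting absolute values on the left costs at most another factor 2. This proves (B.2).

*Step 2: duality.* Let $(\mathcal C_\tau)$ be a finite family of compact convex sets of symmetric matrices, each containing zero. Let $\mathcal V$ consist of the arrays $(\nu_\tau\Delta_\tau)_\tau$, where $\nu$ is a probability vector and $\Delta_\tau\in\mathcal C_\tau$. For any compact convex set $\mathcal U\ni0$ of arrays, the minimax theorem gives
$$
\inf_{(A_\tau)}\Big\{\max_\tau b(A_\tau,\mathcal C_\tau)+\max_{V\in\mathcal U}\sum_\tau\langle A_\tau,V_\tau\rangle\Big\}=\max_{V\in\mathcal U\cap\mathcal V}\sum_\tau\langle\Gamma,V_\tau\rangle.\tag{B.3}
$$

We use sets $\mathcal U$ of arrays $V_\tau=\mathrm E[N\phi1\{J=\tau\}]$. Here $J$ is a random index, $\phi$ is a random scalar, and their joint law with $N$ is arbitrary subject to one of two conditions:

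- (a) $N$ has the law of $Z$, and $|\phi|\le1$;
- (b) $N$ has Property H with constant one, and $\mathrm E\phi^2\le1$.

Both sets are convex, because the conditions are preserved by mixing joint laws. Both are compact, by tightness and uniform integrability. The left side of (B.3) has the form (4.3) in case (a), and the form of the minimum of (4.1) in case (b).

*Step 3: proof of (i).* Let $\mathfrak v$ be the minimum of (4.1). Apply (B.3) in case (b), with $\tau$ running over pairs. We obtain $V_\tau=\nu_\tau\Delta_\tau=\mathrm E[N\phi1\{J=\tau\}]$ with $\sum_\tau\langle\Gamma,V_\tau\rangle=\mathfrak v$. Put
$$
\pi_\tau=\tfrac13\big(\nu_\tau+\Pr(J=\tau)+\mathrm E[\phi^21\{J=\tau\}]\big).
$$
Let $\Delta$ equal $V_\tau/(3\pi_\tau)\in\mathcal B_\tau$ with probability $\pi_\tau$, and zero with the remaining probability. Then $\|\Delta\|\le1$ and $\mathrm E\langle\Gamma,\Delta\rangle=\mathfrak v/3$.

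Take a set $\mathcal S$ of indices with $\pi(\mathcal S)>0$, and let $\bar\Delta$ be the conditional mean of $\Delta$ on $\mathcal S$. With $r=2+\log\{1/\pi(\mathcal S)\}$, Hölder's inequality and $\|\bar\Delta\|\le1$ give
$$
\|\bar\Delta\|_F^2=\frac{\mathrm E[\langle\bar\Delta,N\rangle\phi1\{J\in\mathcal S\}]}{3\pi(\mathcal S)}\le\pi(\mathcal S)^{-1/r}\|\langle\bar\Delta,N\rangle\|_r\le \mathrm e\,(\sqrt r\|\bar\Delta\|_F+r).
$$
Thus $\|\bar\Delta\|_F\le4\sqrt r$. Choosing $\mathcal S$ as the set on which $\langle A,\Delta\rangle>x\|A\|_F$, for $x>0$, shows that
$$
\Pr(\langle A,\Delta\rangle>x\|A\|_F)\le\exp(2-x^2/16)\quad\text{for every }A.
$$

Talagrand's (1987) comparison theorem states that a random vector with such tails satisfies $\mathrm E\max_\tau|\langle A_\tau,\Delta\rangle|\le C\,\mathrm E\max_\tau|\langle A_\tau,Z\rangle|$ for every finite family, with $C$ absolute. Consequently, for any symmetric $(A_\tau)$,
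$$
\mathfrak v/3=\mathrm E\langle\Gamma,\Delta\rangle\le\max_\tau b(A_\tau,\mathcal B_\tau)+C\,\mathrm E\max_\tau|\langle A_\tau,Z\rangle| .
$$
Hence $\mathfrak v\le C\mathfrak w_2$, and so $\mathfrak v\le C\mathfrak w$ by (B.2).

Now suppose $\Sigma\in2\mathcal B_{m_0}$. By symmetry of the table, (4.2) lies between the smallest and largest of the numbers $\hat\epsilon'A_{m_0m}\hat\epsilon$. Therefore
$$
|\hat T-\langle\Gamma,\Sigma\rangle|\le2\max_mb(A_{m_0m},\mathcal B_{m_0})+\max_m|\langle A_{m_0m},\hat\epsilon\hat\epsilon'-\Sigma\rangle| .
$$
If $R$ is the residual projection, then
$$
\hat\epsilon\hat\epsilon'-\Sigma=R(\epsilon\epsilon'-\Sigma)R+(R\Sigma R-\Sigma),\qquad \|R\Sigma R-\Sigma\|_F\le4\sqrt{d_\beta}.
$$
So $\hat\epsilon\hat\epsilon'-\Sigma$ has Property H with constant $C_H+4\sqrt{d_\beta}$. The root mean squared error is therefore at most $C\mathfrak v$, which proves (i).

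*Step 4: a least favourable prior.* Apply (B.3) in case (a) to the sets $\mathcal B_m^+$. Put $\pi_m=\{\nu_m+\Pr(J=m)\}/2$, and now let $\Delta=V_m/(2\pi_m)\in\mathcal B_m^+$ with probability $\pi_m$. By (B.2),
$$
\mathrm E\langle\Gamma,\Delta\rangle=\mathfrak w_+/2\ge\mathfrak w/8 .
$$
Since $\Pr(J=m)\le2\pi_m$, Jensen's inequality given $J$ yields $\mathrm E|\langle A,\Delta\rangle|^r\le\mathrm E|\langle A,Z\rangle|^r$. Thus $\Delta$ satisfies (A.1). In the remaining steps we set $\beta=0$.

*Step 5: proof of (ii).* Let $P_\pm$ be the mixture over $\Delta$ of the laws $N(0,I\pm\Delta/2)$, all of which belong to $\mathcal P_G$. The law $P_*=(P_++P_-)/2$ has covariance $I$. By the Gaussian Hanson–Wright inequality and (A.1), $\epsilon\epsilon'-I$ has Property H under $P_*$ with an absolute constant. Thus $P_*\in\mathcal P_H$.

Suppose an estimator $\tilde T$ has root mean squared error at most $e_*$ on $\mathcal P_H$. Since $P_+\le2P_*$,
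$$
\mathfrak w/16-e_*\le\mathrm E_{P_+}(\tilde T-\operatorname{tr}\Gamma)\le2\,\mathrm E_{P_*}|\tilde T-\operatorname{tr}\Gamma|\le2e_* .
$$
Hence $e_*\ge\mathfrak w/48$.

*Step 6: proof of (iii).* The matrix $\Delta^\circ$ with entries $s_{ij}\Delta_{ij}=|\Delta_{ij}|$ is symmetric and nonnegative, with row sums at most one. It satisfies (A.1) because the signs $s_{ij}$ are non-random.

Let $\rho=c/\log n$ with $c$ a small absolute constant. Let $\bar L$ be the likelihood ratio to $N(0,I)$ of the mixture of the laws $N(0,I+\rho\Delta)\in\mathcal P_G$. For independent copies, $|\operatorname{tr}(\Delta\tilde\Delta)^j|\le\operatorname{tr}(\Delta^\circ\tilde\Delta^\circ)^j$. So (A.5) and Lemma A.2 give
$$
\mathrm E_0\bar L^2\le\mathrm E\det(I-\rho^2\Delta^\circ\tilde\Delta^\circ)^{-1}\le2 .
$$
If $\tilde T$ has root mean squared error at most $e_*$ on $\mathcal P_G$, the Cauchy–Schwarz inequality gives
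$$
\rho\,\mathfrak w/8-e_*\le\mathrm E_0[\bar L(\tilde T-\operatorname{tr}\Gamma)]\le\sqrt2\,e_* .
$$
Hence $e_*\ge c\,\mathfrak w/\log n$, after reducing $c$. ∎
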